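# Secret Key-based Identification and Authentication under the Worst-User Error Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a system that identifies one of $K$ enrolled users and regenerates that user's secret key, while a passive adversary holds the database and correlated side information. Kittichokechai and Caire found the optimal tradeoff between identification, compression, leakage and key rates when each user's error probability is averaged over the enrollment. We determine how much of this tradeoff survives when, with high probability, the realized database must be reliable for every user in it. For discrete memoryless sources, separate enrollment and weak secrecy, we give a single-letter characterization. The converse rests on a birthday bound for arbitrary encoders: on average, a record must reveal $2\log K-O(1)$ bits about its source. The matching scheme uses a third binning layer and a certificate of arbitrarily small rate, with which the decoder checks a hash of a sequence that it cannot reconstruct. We also characterize the region when privacy and secrecy are required for atypical users. In the binary erasure example of Kittichokechai and Caire, the original region survives if and only if the measurement erasure probability is at least $1/2$.

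## I. Introduction

Consider the system of [1]. Each user $w\in[1:K]$ enrolls a sequence $X^n(w)$, from which an encoder produces a public record $M(w)$ and a secret key $S(w)$. Later an unknown user $W$ presents a noisy measurement $Y^n$. The decoder must recover $(W,S(W))$ from $Y^n$ and the database $\bar M=(M(1),\dots,M(K))$. An adversary sees $\bar M$ and side information $Z^n$ about $X^n(W)$.

Let $e_w$ be the error probability of user $w$ once enrollment has taken place, so that only the measurement noise is random. The criterion in [1] is $\max_w\mathbb E[e_w]\to0$. Here we ask for

$$\mathbb E\big[\max_w e_w\big]\to 0,$$

which we call the *worst-user* criterion. Equivalently, $W$ may depend on the enrolled data.

The distinction matters because a user enrolls once and is measured many times. A gate with a billion users and a failure rate of one in a million may fail very rarely for everyone, or it may lock out the same thousand people every day. The first criterion does not separate these cases. In channel coding one would discard the bad codewords, but here they are people.

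We consider two scenarios.

1. Only the error criterion of [1] is changed. Leakage and key constraints remain averages over the source.
2. Leakage and key constraints must also hold for the atypical source distributions that occur in an exponentially large population.

### Related Work

Identification capacity was found by Willems et al. [2], and its tradeoff with storage by Tuncel [3]. Ignatenko and Willems [4] added keys and privacy, and [1] added storage and adversarial side information to that model. Later extensions include noisy enrollment [5] and correlated keys [6]. In these works the error probability is averaged over the enrolled data.

The factor of two caused by collisions is familiar as the biometric birthday problem, studied by Daugman [7], Candel [8] and Durbet et al. [9]. In particular, [8] shows that uniformly random templates need about $2\log K$ bits to be distinct, and evaluates a Hamming-distance matcher under noise. These analyses fix the template or the matcher. They do not optimize over encoders or give leakage and key rate regions. The same count of pairs governs the distances in typical random codes [10]. Dueck [11] showed that maximal and average error can give different multi-user capacity regions.

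We use the method of types [12], the auxiliary variables of the converse in [1], and a random binning calculation in the style of [13]. Our certificates borrow the idea of amplifying a gap by taking products from the set-size protocol of Goldwasser and Sipser [14].

### Contribution and Organization

Section II characterizes the region of the first scenario for every discrete memoryless source. It also evaluates the erasure example of [1], and gives a source for which the two-layer scheme of [1] is no longer optimal. Section III characterizes the region of the second scenario. Three lemmas are proved in the appendices. We do not treat the active adversary of [1].

*Notation:* Logarithms are to base 2. A subscript $Q$ on an information quantity means that $X\sim Q$. The joint type of two sequences is written $P_{a^n,x^n}$, and distances between distributions are $\ell_1$ distances.

## II. Identification/Authentication for the Worst User

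### A. Problem Formulation

All alphabets are finite. The sequences $X^n(w)$ are independent and i.i.d. $P_X$, where $P_X$ has full support. Given $W=w$, the pair $(Y^n,Z^n)$ is the output of a memoryless channel $P_{Y,Z|X}$ with input $X^n(w)$. No constraint below involves $Y$ and $Z$ jointly, so we may take them to be conditionally independent given $X$.

**Definition 1.** A code consists of $K$ stochastic encoders and a decoder. Encoder $w$ maps $X^n(w)$ to $(M(w),S(w))\in\mathcal M\times\mathcal S$ using its own independent randomness. The decoder maps $(\bar M,Y^n)$ to $(\hat W,\hat S)$. We require $|\mathcal S|\le|\mathcal X|^n$, so that Fano's inequality applies to the key. ◊

With $\mathcal E=(X^n(w),M(w),S(w))_{w=1}^K$, put

$$e_w=\mathbb P\big((\hat W,\hat S)\ne(w,S(w))\mid \mathcal E,\,W=w\big).$$

**Definition 2.** A tuple $(R_I,R_C,L,R_S)\in\mathbb R_+^4$ is *worst-user achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

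$$\mathbb E[\max_w e_w]\le\delta,\tag{1}$$

$$\log K\ge n(R_I-\delta),\qquad \log|\mathcal M|\le n(R_C+\delta),\tag{2}$$

and, for each $w$, given $W=w$,

$$I(X^n(w);\bar M,Z^n)\le n(L+\delta),\quad I(S(w);\bar M,Z^n)\le n\delta,\quad H(S(w))\ge n(R_S-\delta).\tag{3}$$

The set of these tuples is $\mathcal R^*$. ◊

### B. Results

Let $d(Q)=D(Q\|P_X)$. Let $\tilde X$ be obtained from $X$ by merging letters with identical rows $P_{Y|X}(\cdot|x)$, so that $X-\tilde X-Y$ is a Markov chain.

For a distribution $Q$ on $\mathcal X$, let $\mathcal B(Q)$ be the set of $(R,R_C,L,R_S)\in\mathbb R_+^4$ such that

$$R\le I(U;Y),\tag{4}$$

$$R_C\ge\max\{R+I(X;V|Y),\ \ 2R+I(X;V|\tilde X)\},\tag{5}$$

$$L\ge I(X;Z|U)+\max\{I(U;Y)+I(X;V|Y),\ \ 2R+I(X;V|\tilde X)\},\tag{6}$$

$$R_S\le\min\{I(V;Y|U)-I(V;Z|U),\ \ H(\tilde X)-2R-I(\tilde X,V;Z|U)\},\tag{7}$$

for some $Q\,P_{Y,Z|X}P_{V|X}P_{U|V}$ with $|\mathcal U|\le|\mathcal X|+5$ and $|\mathcal V|\le(|\mathcal X|+5)(|\mathcal X|+3)$. Taking $Q=P_X$ and deleting the second entry in each of (5)–(7) gives the region $\mathcal R_1$ of [1, Theorem 1].

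**Theorem 1.** *The region $\mathcal R^*$ consists of the tuples $(R_I,R_C,L,R_S)\in\mathcal B(P_X)$ with the following property. For every distribution $Q$ on $\mathcal X$ there is a test channel $P_{T|X}$, with $|\mathcal T|\le|\mathcal X|+2$, such that*

$$R_C\ge I_Q(X;T),\qquad R_I\le d(Q)+\min\{I_Q(T;Y),\ \tfrac12 I_Q(T;\tilde X)\}.\tag{8}$$

**Remark 1 (Two sources of loss).** The terms $2R$ arise because all $K(K-1)$ ordered pairs of users must be told apart. Condition (8) arises because about $2^{n(R_I-d(Q))}$ users have type $Q$, and they too must be identified.

**Remark 2 (Special cases).**

i) If the rows of $P_{Y|X}$ are distinct, the new constraints in $\mathcal B(P_X)$ are
$$R_C\ge2R_I,\qquad L\ge 2R_I+I(X;Z|U),\qquad R_S\le H(X)-2R_I-I(X;Z|U).$$

ii) Without storage, leakage or key constraints, $T=U=V=X$ is optimal. The identification capacity $I(X;Y)$ of [2] is replaced by
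$$\min\Big\{\tfrac12H_2(\tilde X),\ \min_Q\,[d(Q)+I_Q(X;Y)]\Big\},$$
where $H_2(\tilde X)=-\log\sum_{\tilde x} P_{\tilde X}(\tilde x)^2=\min_Q[2d(Q)+H_Q(\tilde X)]$.

*Proof of Theorem 1.* Call $Q$ *protected* if (3) is required when $X^n(w)$ is i.i.d. $Q$. Here only $P_X$ is protected. For use in Section III, we allow any compact set of protected distributions.

**Achievability.** Assume (8) for all $Q$, and assume $(R_I-d(Q),R_C,L,R_S)\in\mathcal B(Q)$ for all protected $Q$.

The first lemma supplies a public variable $A$ and a key variable $G$ on short blocks. The variable $A$ consists of bin indices of $U^\ell$ and $V^\ell$ and, as a third layer, a hash of $\tilde X^\ell$.

**Lemma 1.** *For every $\delta>0$ there is an $\ell$ with the following property. For every $Q$ and every $(R,R_C,L,R_S)\in\mathcal B(Q)$, some test channel $P_{A,G|X^\ell}$ with $|\mathcal G|\le|\mathcal X|^\ell$ satisfies, under $X^\ell\sim Q^\ell$,*

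$$\min\{I(A;Y^\ell),\tfrac12I(A;\tilde X^\ell)\}>\ell(R-\delta),\tag{9}$$

$$I(A;X^\ell)<\ell(R_C+\delta),\qquad H(G|A,Y^\ell)<\ell\delta,\tag{10}$$

$$I(X^\ell;A,Z^\ell)<\ell(L+\delta),\quad I(G;A,Z^\ell)<\ell\delta,\quad H(G)>\ell(R_S-\delta).\tag{11}$$

*Proof.* See Appendix A. ∎

A hash prevents collisions only if the decoder can check it. If the rows of $P_{Y|\tilde X}$ are linearly dependent, different joint types of record and source can produce the same joint type of record and measurement. A typicality test is then insufficient. The next lemma provides the missing test.

**Lemma 2 (Certificates).** *Consider a memoryless channel with distinct rows. There is a real function $\pi$ on its input alphabet, extended by $\pi(x^n)=\frac1n\sum_i\pi(x_i)$, with the following property. For every finite $\mathcal A$, every $\epsilon>0$ and all large $n$, there are labels $c(a^n,x^n)\in[1:2^{n\epsilon}]$ and sets $\mathcal D(a^n,c)\subseteq\mathcal Y^n$ such that, for $c=c(a^n,x^n)$:*

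*(i) $\mathbb P(Y^n\in\mathcal D(a^n,c)\mid x^n)\ge1-n^{-2}$.*

*(ii) Every input $x'^n$ with $\mathbb P(Y^n\in\mathcal D(a^n,c)\mid x'^n)>n^{-2}$ satisfies*
$$\|P_{a^n,x'^n}-P_{a^n,x^n}\|_1\le\pi(x^n)-\pi(x'^n)+\epsilon .$$

*Proof.* See Appendix B. ∎

Fix $\delta$, take $\ell$ from Lemma 1, and let $K=\lceil2^{n(R_I-2\delta)}\rceil$. Divide the sequences into $N=\lfloor n/\ell\rfloor$ blocks and ignore the remaining letters. Write $\mathbf X=X^\ell$ for one block, and similarly $\tilde{\mathbf X},\mathbf Y,\mathbf Z$. We apply Lemma 2 with length $N$ to the channel from $\tilde{\mathbf X}$ to $\mathbf Y$, whose rows are distinct.

*1) Test channels.* For a distribution $\Lambda$ on $\mathcal X^\ell$, put $d(\Lambda)=D(\Lambda\|P_X^\ell)$. We claim that some test channel satisfies, under $\mathbf X\sim\Lambda$, both (10) and

$$d(\Lambda)+\min\{I(A;\mathbf Y),\tfrac12I(A;\tilde{\mathbf X})\}>\ell(R_I-\delta).\tag{12}$$

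Let $Q$ be the average of the $\ell$ marginals of $\Lambda$. Let $G$ be constant, and obtain $A=T^\ell$ by applying the test channel in (8) to each letter. Then $I(A;\mathbf X)\le\ell I_Q(X;T)$. For $O\in\{Y,\tilde X\}$,
$$I(A;O^\ell)\ge H(O^\ell)-\ell H_Q(O|T)\ge\ell I_Q(T;O)-D(\Lambda\|Q^\ell).$$
Since $d(\Lambda)=D(\Lambda\|Q^\ell)+\ell d(Q)$, the claim follows.

If $\Lambda=Q^\ell$ with $Q$ protected, Lemma 1 gives a test channel satisfying (10)–(12). These are all open conditions on $\Lambda$. By compactness we can therefore assign one of finitely many test channels to each $\Lambda$, so that (10) and (12) always hold, and (11) holds on a neighborhood $\mathcal O$ of $\{Q^\ell:Q\text{ protected}\}$.

We now take $\epsilon<\delta$ sufficiently small. Below, $\delta_\epsilon$ denotes quantities that tend to zero with $\epsilon$ and absorb polynomial factors in $N$.

*2) Codebook generation.* For each type $\Lambda$ of $N$ blocks, fix a joint type of $(\mathbf X,A,G)$ with marginal $\Lambda$, within $O(1/N)$ of the law given by the assigned test channel. A subscript $\Lambda$ refers to this joint type combined with the channel. By the type covering lemma [12], there is a codebook of $2^{N(I_\Lambda(A;\mathbf X)+o(1))}$ words $a^N$ such that each source sequence of type $\Lambda$ has the prescribed joint type with one of them.

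*3) Enrollment.* The encoder finds the type $\Lambda$ and the first such codeword $a^N$, with index $J$. It computes the certificate $c(a^N,\tilde{\mathbf x}^N)$. It draws the key $S\in\mathcal G^N$ uniformly among the sequences having the prescribed joint type with $(\mathbf x^N,a^N)$.

Given $(\Lambda,a^N,\mathbf y^N)$, list the keys whose joint type with $(a^N,\mathbf y^N)$ is within $\epsilon$ of the prescribed law. By (10), the list has at most $2^{3n\delta/2}$ entries. It contains $S$ with probability $1-o(1)$ over the measurement, uniformly in $(\mathbf x^N,S)$.

For fixed $(\mathbf x^N,S)$, at least half of all maps from $\mathcal G^N$ to $\lceil 2^{2n\delta}\rceil$ bins separate $S$ from the rest of the list with probability at least $1-2^{1-n\delta/2}$. By a union bound, some fixed collection of $N^2$ maps contains such a map for every $(\mathbf x^N,S)$.

The record consists of $\Lambda$, $J$, $c$, the index of this map, and the bin of $S$. Its rate is at most $R_C+4\delta+o(1)$.

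Finally, user $w$ applies this procedure after permuting the $N$ blocks by $\sigma_w$. The decoder applies $\sigma_w$ to the measurement when it examines record $w$. The permutations are drawn independently and uniformly, and will be fixed as part of the code.

*4) Identification/Authentication.* A record *accepts* $\mathbf y^N$ if $\mathbf y^N\in\mathcal D(a^N,c)$ and the joint type of $(a^N,\mathbf y^N)$ is within $\epsilon$ of the prescribed law. The *rank* of a record of type $\Lambda$ is
$$\pi(\Lambda)+\sqrt\epsilon\,d(\Lambda),\qquad\text{where }\pi(\Lambda)=\mathbb E_\Lambda\pi(\tilde{\mathbf X}).$$
The decoder selects an accepting record of least rank and recovers the key from its list and bin.

*Error analysis.* Whatever the enrollment, the user's own record accepts and yields the correct key with probability $1-o(1)$. For $w'\ne w$, let $p_{w',w}$ be the probability, given the enrollment and permutations, that record $w'$ accepts a measurement of user $w$. Say that $w'$ *captures* $w$ if $p_{w',w}>N^{-2}$ and the rank of $w'$ is at most that of $w$.

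Suppose that $w'$, of type $\Lambda'$, captures $w$, of type $\Lambda$. By Lemma 2(ii), the joint type of the codeword of $w'$ with $\tilde{\mathbf x}^N(w)$ differs from the one prescribed for $\Lambda'$ by at most
$$\pi(\Lambda')-\pi(\Lambda)+\epsilon\le\sqrt\epsilon\,\big(d(\Lambda)-d(\Lambda')\big)+\epsilon .$$
Since $d$ is bounded, this distance is $O(\sqrt\epsilon)$. Since a distance is nonnegative, also $d(\Lambda)\ge d(\Lambda')-\sqrt\epsilon$.

The two types occur with probability at most $2^{-N(d(\Lambda)+d(\Lambda'))}$. Given them, $\tilde{\mathbf x}^N(w)$ is uniform on a type class and independent of the codeword of $w'$. Hence, by (12),
$$\mathbb P(w'\text{ captures }w)\le\max_{\Lambda'}2^{-N(2d(\Lambda')+I_{\Lambda'}(A;\tilde{\mathbf X})-\delta_\epsilon)}\le2^{-2n(R_I-\delta-\delta_\epsilon)}.$$
A union bound over the $K(K-1)$ pairs shows that, with probability $1-o(1)$, nobody is captured.

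It remains to bound the sum of the small $p_{w',w}$. Given its type, the codeword of $w'$, read in the original block order, is uniform on a type class. Thus, for every value of $X^n(w)$,
$$\mathbb E[p_{w',w}\mid X^n(w)]\le\max_{\Lambda'}2^{-N(d(\Lambda')+I_{\Lambda'}(A;\mathbf Y)-\delta_\epsilon)}\le2^{-n(R_I-\delta-\delta_\epsilon)}.$$
Given $X^n(w)$, the variables $N^2p_{w',w}\mathbf 1\{p_{w',w}\le N^{-2}\}$ are independent, lie in $[0,1]$, and have total mean $o(1)$. By the Chernoff bound, their sum exceeds $N^{3/2}$ with probability at most $\exp(-N^{3/2}+o(1))$. This survives a union bound over $w$.

So, with probability $1-o(1)$, every user has $e_w\le N^{-1/2}+o(1)$. We fix permutations for which (1) holds.

*Leakage and key analysis.* The other users' records are independent of $(X^n(w),M(w),S(w),Z^n)$, so we drop them and the index $w$. Condition on a type $\Lambda\in\mathcal O$. The source is then uniform on its type class. Counting sequences and using the prescribed joint type gives, up to $o(N)$,

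$$H(X^n,S,Z^n)=N[H_\Lambda(\mathbf X)+H_\Lambda(G|A,\mathbf X)+H_\Lambda(\mathbf Z|\mathbf X)],$$

$$H(J)\le NI_\Lambda(A;\mathbf X),\qquad H(S)\le NH_\Lambda(G),$$

$$H(Z^n|J)\le NH_\Lambda(\mathbf Z|A),\qquad H(X^n|J,S,Z^n)\le NH_\Lambda(\mathbf X|A,G,\mathbf Z).$$

Since $J$ is a function of $X^n$, it follows, again up to $o(N)$, that
$$I(X^n;J,Z^n)\le NI_\Lambda(\mathbf X;A,\mathbf Z),\qquad H(S|J,Z^n)\ge NH_\Lambda(G|A,\mathbf Z).$$

The rest of the record has at most $3n\delta+o(n)$ bits. Under an i.i.d. protected source, the type lies in $\mathcal O$ with probability $1-o(1)$, uniformly over protected distributions. Conditioning on the type changes each quantity by $O(\log n)$. Hence (11) gives (3) with $5\delta$ in place of $\delta$. As $\delta$ is arbitrary, achievability follows.

**Converse.** The following bound allows the encoders to be stochastic and different for each user.

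**Lemma 3 (Birthday bound).** *Let $(B_w,M_w)$, $w\in[1:K]$, be independent pairs on finite alphabets, with all $B_w$ identically distributed. Suppose that some function $f$ satisfies $\mathbb P(f(B_w,\bar M)=w\text{ for all }w)\ge\frac12$. Then*
$$\frac1K\sum_wI(B_w;M_w)\ge2\log K-37 .$$

*Proof.* See Appendix C. ∎

Take an achievable tuple. Fix $Q$ with $d(Q)<R_I$, or $Q=P_X$, and let $R=R_I-d(Q)$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $O(n\delta)+o(n)$, with $\delta$ small.

*A subpopulation with source $Q$.* If $Q\ne P_X$, let
$$\mathcal F=\{x^n:Q^n(x^n)\le2^{n(d(Q)+\delta)}P_X^n(x^n)\},\qquad \hat Q=Q^n(\cdot\mid\mathcal F).$$
Then $Q^n(\mathcal F)\to1$, and $P_X^n\ge\kappa\hat Q$ for $\kappa=2^{-n(d(Q)+\delta)}Q^n(\mathcal F)$. We can therefore generate the population by marking each user independently with probability $\kappa$, and drawing the sources of the marked users from $\hat Q$.

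For large $n$, at least $\kappa K/2$ users are marked with probability at least $\frac12$. So we can fix the marked set, of size $K'\ge\kappa K/2$, and the enrollments of all unmarked users, so that the conditional mean of $\max_we_w$ is at most $2\delta$. If $Q=P_X$, mark all users and set $\hat Q=P_X^n$. In both cases $\log K'\gtrsim nR$.

Let $W$ be uniform on the marked set, and write $X^n=X^n(W)$, $M=(W,M(W))$ and $S=S(W)$. Then

$$I(M;Y^n)\gtrsim nR,\quad H(S|M,Y^n)\lesssim0,\quad I(M;X^n)\lesssim nR_C,\quad I(M;\tilde X^n)\gtrsim2nR.\tag{13}$$

The first two bounds follow from Fano's inequality and the independence of the users. The third follows from (2).

For the fourth, let $f(\tilde x^n,\bar m)$ be the identity, if any, that the decoder outputs with probability above $\frac12$ when the channel input is $\tilde x^n$. With probability at least $1-4\delta$, all marked users have $e_w<\frac12$. Lemma 3 then applies with $B_w=\tilde X^n(w)$.

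Now replace $\hat Q$ by $Q^n$, keeping the encoders. The two laws are $o(1)$ apart, and for each $w$ all alphabets have size $2^{O(n)}$. So (13) remains true. From here on, $X^n$ is i.i.d. $Q$.

*Condition (8).* Let $T_i=(M,X^{i-1})$. Then

$$I(M;X^n)=\sum_iI(T_i;X_i),\qquad I(M;O^n)\le\sum_iI(T_i;O_i),\quad O\in\{Y,\tilde X\}.\tag{14}$$

With a time-sharing variable, (13) and (14) give (8) up to $O(\delta)+o(1)$.

*Membership in $\mathcal B(Q)$ for protected $Q$.* By (3), $I(X^n;M,Z^n)\lesssim nL$ and $H(S|M,Z^n)\gtrsim nR_S$. As in [1], let $U_i=(M,Y_{i+1}^n,Z^{i-1})$ and $V_i=(U_i,S)$, and form $U,V$ by adjoining a uniform time index. Then $U-V-X-(Y,Z)$, and

$$I(M;Y^n)\le nI(U;Y),\qquad I(M;Z^n)\le nI(U;Z).\tag{15}$$

The first inequality gives (4). The Csiszár sum identity [12] yields

$$I(M;Y^n)-I(M;Z^n)=n[I(U;Y)-I(U;Z)],\tag{16}$$

$$I(S;Y^n|M)-I(S;Z^n|M)=n[I(V;Y|U)-I(V;Z|U)].\tag{17}$$

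Let $O\in\{Y,\tilde X\}$. By data processing, $H(S|M,O^n)\le H(S|M,Y^n)\lesssim0$. Adding $(Y_{i+1}^n,Z^{i-1})$ to the conditioning does not change $H(X_i|M,S,X^{i-1},O^n)$. Therefore

$$I(M;X^n)\gtrsim I(M;O^n)+I(M,S;X^n|O^n)\ge I(M;O^n)+nI(X;V|O).\tag{18}$$

With (13), the two choices of $O$ give the two parts of (5).

For the leakage,
$$nL\gtrsim I(X^n;M,Z^n)=nI(X;Z)+I(M;X^n)-I(M;Z^n).$$
Apply (18) and (16) with $O=Y$. Then apply (18), (13) and (15) with $O=\tilde X$. Since $I(X;Z)-I(U;Z)=I(X;Z|U)$, these give the two parts of (6).

The first part of (7) follows from (17) and $nR_S\lesssim H(S|M,Z^n)-H(S|M,Y^n)$. For the second part,

$$\begin{aligned}nR_S&\lesssim H(S,\tilde X^n|M)-I(S,\tilde X^n;Z^n|M)\\&\overset{(a)}{\lesssim} nH(\tilde X)-2nR-\sum_i\big[H(Z_i|M,Z^{i-1})-H(Z_i|M,S,\tilde X^n,Z^{i-1})\big]\\&\overset{(b)}{\le} n\big[H(\tilde X)-2R-I(\tilde X,V;Z|U)\big].\end{aligned}$$

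Step $(a)$ uses $H(S|M,\tilde X^n)\lesssim0$ and (13). In $(b)$, the first entropy is at least $H(Z_i|U_i)$. The second is unchanged by conditioning on $Y_{i+1}^n$, so it is at most $H(Z_i|V_i,\tilde X_i)$.

By Appendix D, the auxiliary alphabets can be bounded. Letting $n\to\infty$ and $\delta\to0$, compactness gives (8), and also $(R,R_C,L,R_S)\in\mathcal B(Q)$ if $Q$ is protected. When $d(Q)\ge R_I$, a constant $T$ satisfies (8). ∎

### C. Binary Examples

Both examples are verified in Appendix E.

*1) The erasure example of [1].* Let $X$ be a uniform bit. Let $Y$ be $X$ erased with probability $p<1$, and let $Z$ be $Y$ further erased with probability $q$. Put $\beta=p+q(1-p)$. Then $\mathcal R^*$ is the set of nonnegative tuples such that, for some $0\le a\le b\le1$,

$$\begin{aligned}R_I&\le(1-p)a,\\R_C&\ge\max\{R_I+pb,\ 2R_I\},\\L&\ge(1-\beta)(1-a)+\max\{(1-p)a+pb,\ 2R_I\},\\R_S&\le\min\{(\beta-p)(b-a),\ 1-2R_I-(1-\beta)(1-a)\}.\end{aligned}\tag{19}$$

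We have $\mathcal R^*=\mathcal R_1$ if and only if $p\ge\frac12$. For $p<\frac12$, the identification capacity falls from $1-p$ to $\frac12$.

For $p=0$ and $q=1$, the region $\mathcal R_1$ is given by $R_C,L\ge R_I$ and $R_S\le1-R_I$. The region $\mathcal R^*$ is given by $R_C,L\ge2R_I$ and $R_S\le1-2R_I$. Every cost of identification exactly doubles.

*2) Two layers do not suffice.* Let $X=(X_0,X_1)$ be two independent uniform bits, with $Y=(X_0,Y_1)$ and $Z=(X_0,Z_1)$. Here $Y_1$ is $X_1$ flipped with probability $0.1$, and $Z_1$ is $X_1$ erased with probability $0.4$. At the maximal key rate, $\mathcal R^*$ contains an identification rate that the layered scheme of [1] cannot attain under (1) with any single-letter test channels.

## III. Privacy and Secrecy for Atypical Users

### A. Problem Formulation

The averages in (3) ignore users of atypical type, and the scheme above may give such users a constant key. We now protect them too. The types that occur in the population are, to first order, those with $d(Q)\le R_I$.

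**Definition 3.** The region $\mathcal R^{**}$ is defined as in Definition 2, with one further requirement. The same code must satisfy (3) when $X^n(w)$ is i.i.d. $Q$, for every $Q$ with $d(Q)\le R_I$. ◊

### B. Result

**Theorem 2.** *A tuple in $\mathbb R_+^4$ belongs to $\mathcal R^{**}$ if and only if*
$$(R_I-d(Q),R_C,L,R_S)\in\mathcal B(Q)\qquad\text{for all }Q\text{ with }d(Q)\le R_I .$$

**Remark 3.** Each type pays only for its own population. Confusion between users of different types costs no rate, even when their measurements have the same distribution. This comes from the certificates and the ranking of records.

*Proof of Theorem 2.* **Achievability.** For $d(Q)\le R_I$, take $A$ from Lemma 1 and apply (14) with $(A,\ell)$ in place of $(M,n)$. Letting $\delta\to0$ gives (8). For other $Q$, a constant $T$ satisfies (8). The construction of Section II now applies with the compact protected set $\{Q:d(Q)\le R_I\}$.

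**Converse.** The converse in Section II proves the condition when $d(Q)<R_I$ or $Q=P_X$. If $d(Q)=R_I>0$, then $Q_\lambda=(1-\lambda)Q+\lambda P_X$ has $d(Q_\lambda)<R_I$ for $0<\lambda\le 1$. Let $\lambda\to0$ and use compactness of the set of test channels. ∎

## IV. Conclusion

For discrete memoryless sources, we have found exactly what it costs to strengthen the guarantee of [1] from each fixed user to the worst user in the realized database. The cost comes from collisions between pairs of users and from users of atypical type. A third binning layer, together with low-rate certificates, meets the resulting lower bounds. The birthday bound uses the independence of the records, so it does not cover encoders that consult the existing database. That model, noisy enrollment and strong secrecy are not addressed here.

## Appendix A: Proof of Lemma 1

Take $U,V$ satisfying (4)–(7). Replace $V$ by $(U,V)$, which changes none of these expressions, and generate $\ell$ i.i.d. copies of all variables.

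Let $(B_1,B_2,B_3,B_4)=(U,V,\tilde X,V)$, and fix rates $r_j\ge0$. We claim that there are functions $F_j$ of $B_j^\ell$, with at most $\lceil2^{\ell r_j}\rceil$ values, such that

$$\frac1\ell H(F_{\mathcal J}|O^\ell)=\min_{\mathcal K\subseteq\mathcal J}\Big\{H(B_{\mathcal K}|O)+\sum_{j\in\mathcal J\setminus\mathcal K}r_j\Big\}+O(\ell^{-1/2})\tag{20}$$

for every $\mathcal J\subseteq[1:4]$ and every subcollection $O$ of $(U,V,X,\tilde X,Y,Z)$. The error term depends only on the alphabet sizes.

The upper bound in (20) holds for all such functions, with error at most $4/\ell$. For the lower bound, choose the functions independently and uniformly. Fix a realization $(b^\ell,o^\ell)$, and group competing sequences by the set $\mathcal K$ of indices $j$ at which they equal $b_j^\ell$. The expected conditional probability of the realized value of $F_{\mathcal J}$ is then at most
$$\sum_{\mathcal K\subseteq\mathcal J}P(b_{\mathcal K}^\ell|o^\ell)\,2^{-\ell\sum_{j\in\mathcal J\setminus\mathcal K}r_j}.$$
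Each $\log P(B_{\mathcal K}^\ell|O^\ell)$ has variance $O(\ell)$, uniformly over distributions on the given alphabets. Jensen's inequality thus gives the lower bound in expectation. Summing the finitely many nonnegative deficits from the upper bounds shows that one choice of functions works for all $(\mathcal J,O)$.

Put $\rho=\max\{R,\,2R-I(\tilde X;V|Y)\}$ and $R'=\min\{\rho,I(U;Y)\}$, so that $R'\ge R$. Choose
$$r_1=H(U|Y)+R',\quad r_2=H(V|U,Y),\quad r_3=\rho-R',\quad r_4=R_S.$$
By (4), $r_3=[2R-I(\tilde X;V|Y)-I(U;Y)]^+$. Let $A=(F_1,F_2,F_3)$ and $G=F_4$. By (7), $R_S\le\log|\mathcal X|$, so $|\mathcal G|\le|\mathcal X|^\ell$.

In the rest of the proof, $\ell$-letter quantities are divided by $\ell$, and terms $O(\ell^{-1/2})$ are omitted. We use the identity $I(X;V|Y)-I(\tilde X;V|Y)=I(X;V|\tilde X)$.

*Identification and storage.* By (20),
$$I(F_1;Y^\ell)=R',\qquad H(A)=\min\{H(V|Y)+\rho,\ H(V,\tilde X)\},$$
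and $H(F_1,F_2|O^\ell)=H(V|O)$ for $O\in\{Y,\tilde X,X\}$. The case $O=Y$ gives $H(G|A,Y^\ell)\le H(V^\ell|F_1,F_2,Y^\ell)=0$. The other two cases give
$$I(A;\tilde X^\ell)=\min\{\rho+I(\tilde X;V|Y),\ H(\tilde X)\}\ge2R,\qquad I(A;X^\ell)\le\rho+I(X;V|Y)\le R_C .$$
Here $H(\tilde X)\ge2R$ by (7), and the last inequality is (5).

*Leakage.* Since $F_1$ is a function of $U^\ell$,
$$\begin{aligned}I(X^\ell;A,Z^\ell)&\le I(X;U,Z)+r_2+r_3-H(F_2|U^\ell,X^\ell,Z^\ell)\\&=I(X;Z|U)+I(U;Y)+I(X;V|Y)+r_3 .\end{aligned}$$
This is the right side of (6).

*Key.* We have
$$H(G|A,Z^\ell)\ge H(F_2,F_3,F_4|U^\ell,Z^\ell)-r_2-\min\{r_3,H(\tilde X|U,Z)\}.$$
By (20), this is at least
$$\min\{R_S,\ \ H(V|U,Z)-r_2,\ \ H(V,\tilde X|U,Z)-r_2-r_3\}.$$
The second entry equals $I(V;Y|U)-I(V;Z|U)$. If $r_3=0$, the third entry is at least the second. If $r_3>0$, it equals $H(\tilde X)-2R-I(\tilde X,V;Z|U)$. So (7) gives $H(G|A,Z^\ell)\ge R_S\ge H(G)$.

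Taking $\ell$ large proves (9)–(11). ∎

## Appendix B: Proof of Lemma 2

Let the input alphabet have $t$ letters. Since the rows are distinct, a generic function $\psi:\mathcal Y\to[1,2]$ makes $\phi(x)=\mathbb E[\psi(Y)|x]$ injective. For an input of length $N$, put $m_s(x^N)=\frac1N\sum_i\phi(x_i)^s$.

**Claim.** *Fix $s\in(0,1]$, $m\in[1,2]$ and $\gamma>0$. There is $\eta>0$ such that, for large $N$, some family of at most $e^{2\gamma N}$ subsets of $\mathcal Y^N$ has two properties.*

- *If $m_s(x^N)\le m$, some member has probability at least $1-e^{-\eta N}$ under input $x^N$.*
- *If $m_s(x^N)\ge m+\gamma$, every member has probability at most $e^{-\eta N}$ under input $x^N$.*

*Proof of the claim.* Let $k$ be a large constant, chosen below. For $j\in[0:k]$ and $\mathbf i=(i_1,\dots,i_k)\in[1:N]^k$, draw independent Poisson variables $\nu_{j,\mathbf i}$ with means
$$\lambda_j=\frac{\gamma N\,2^{js}}{(k+1)(mN)^k}.$$
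Define the random polynomial
$$\Phi(z^N)=\sum_{j,\mathbf i}\nu_{j,\mathbf i}\,2^{-j}z_{i_1}\cdots z_{i_k}.$$
Counted with multiplicity, it has $O(N)$ terms in expectation. Let $\deg_i$ be the number of terms containing $z_i$. Then $\mathbb E\sum_i\deg_i^2=O(N)$, and the expected number of terms with a repeated index is $O(1)$. Call $\Phi$ *regular* if each of these two quantities is at most four times its expectation.

For an input $x^N$, let $\xi_{\mathbf i}=\prod_l\phi(x_{i_l})$ and $u_{j,\mathbf i}=2^{-j}\xi_{\mathbf i}$. Write $\Phi_x=\sum_{j,\mathbf i}\nu_{j,\mathbf i}u_{j,\mathbf i}$. The average of $\xi_{\mathbf i}^s$ over $\mathbf i$ is $m_s(x^N)^k$, so

$$\sum_{j,\mathbf i}\lambda_ju_{j,\mathbf i}^s=\gamma N\big(m_s(x^N)/m\big)^k.\tag{21}$$

Suppose that $m_s(x^N)\le m$. By (21), the terms with $u_{j,\mathbf i}>1$ have total Poisson mean at most $\gamma N$. They are therefore all absent with probability at least $e^{-\gamma N}$.

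Condition on their absence. The other counts keep their laws. Since $u\le u^s$ for $u\le1$, the conditional mean of $\Phi_x$ is at most $\gamma N$. The means of the two regularity statistics can only decrease. Three applications of Markov's inequality give

$$\mathbb P(\Phi\text{ is regular and }\Phi_x\le4\gamma N)\ge\tfrac14e^{-\gamma N}.\tag{22}$$

Suppose instead that $m_s(x^N)\ge m+\gamma$. We have
$$\mathbb Ee^{-\Phi_x}=\exp\Big(-\sum_{j,\mathbf i}\lambda_j(1-e^{-u_{j,\mathbf i}})\Big).$$
For each $\mathbf i$, keep only $j=\lfloor\log\xi_{\mathbf i}\rfloor$, for which $1-e^{-u_{j,\mathbf i}}\ge\frac12$ and $2^{js}\ge\xi_{\mathbf i}^s/2$. This gives

$$\mathbb P(\Phi_x\le6\gamma N)\le\exp\Big(6\gamma N-\frac{\gamma N(1+\gamma/2)^k}{4(k+1)}\Big)\le t^{-N}e^{-3\gamma N},\tag{23}$$

where the last inequality holds once $k$ is large enough.

Draw $\lfloor e^{2\gamma N}\rfloor$ independent polynomials and keep the regular ones. By (22), (23) and union bounds over the $t^N$ inputs, the following holds with probability $1-o(1)$. Every input of the first kind has $\Phi_x\le4\gamma N$ for some retained polynomial. Every input of the second kind has $\Phi_x>6\gamma N$ for all of them.

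Fix such a collection. To each polynomial associate the set
$$\{y^N:\Phi(\psi(y_1),\dots,\psi(y_N))\le5\gamma N\}.$$
Under any input, this statistic has mean $\Phi_x+O(1)$, because only terms with a repeated index are biased. Changing $y_i$ changes it by at most $2^k\deg_i$. By regularity and the bounded differences inequality [15], it deviates from its mean by $\gamma N/2$ with probability $e^{-\Omega(N)}$. This proves the claim.

Now take $\gamma$ small, with $1/\gamma$ an integer. Consider each class $\{i:a_i=a\}$ of size at least $\gamma n$, and each $s\in\{1/t,2/t,\dots,1\}$. Round the value of $m_s$ on this class up to a multiple $m$ of $\gamma$, and select a member of the corresponding family that has high probability under $x^n$.

The label $c$ lists these thresholds and members. It takes at most $(1+1/\gamma)^{t|\mathcal A|}e^{2\gamma tn}$ values, which is below $2^{n\epsilon}$ for small $\gamma$ and large $n$. Let $\mathcal D(a^n,c)$ be the set of outputs that pass all the selected tests. Property (i) follows.

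For (ii), put
$$\Delta_{a,s}=\frac1n\sum_{i:a_i=a}\big[\phi(x_i')^s-\phi(x_i)^s\big].$$
If $x'^n$ passes with probability above $n^{-2}$, the claim gives $\Delta_{a,s}\le2\gamma$ for the large classes. For the small classes this bound is automatic. Hence
$$\sum_{a,s}|\Delta_{a,s}|\le4\gamma t|\mathcal A|-\sum_{a,s}\Delta_{a,s}.$$

The matrix $(\phi(x)^{j/t})_{x,\,j\in[1:t]}$ is a Vandermonde matrix with distinct nonzero nodes $\phi(x)^{1/t}$, so it is invertible. Thus
$$\|P_{a^n,x'^n}-P_{a^n,x^n}\|_1\le C\sum_{a,s}|\Delta_{a,s}|$$
for a constant $C$ that depends only on $\phi$. Set $\pi=C\sum_s\phi^s$ and take $4C\gamma t|\mathcal A|\le\epsilon$. ∎

## Appendix C: Proof of Lemma 3

Assume $K\ge2$. Let $\mu$ be the common law of the $B_w$. Define the random posteriors $\mu_w(b)=\mathbb P(B_w=b|M_w)$ and their overlap
$$\Omega=\sum_b\Big[\sum_w\mu_w(b)-\max_w\mu_w(b)\Big].$$

*The expected overlap is bounded.* Given $\bar M$, the $B_w$ are independent and the sets $\mathcal C_w=\{b:f(b,\bar M)=w\}$ are disjoint. The conditional probability of success is therefore
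$$\prod_w\mu_w(\mathcal C_w)\le\exp\Big(-K+\sum_w\mu_w(\mathcal C_w)\Big)\le e^{-\Omega}.$$

Let $\Omega_w$ be the overlap with user $w$ omitted. Then
$$\Omega-\Omega_w=\sum_b\min\{\mu_w(b),\max_{w'\ne w}\mu_{w'}(b)\}\in[0,1].$$
Summing over $w$ gives at most $2\Omega$: for each $b$, the largest posterior is replaced by the second largest and the others are unchanged. The Efron–Stein inequality [15] gives
$$\operatorname{Var}\Omega\le\sum_w\mathbb E(\Omega-\Omega_w)^2\le2\,\mathbb E\Omega .$$
By Chebyshev's inequality, $\frac12\le\mathbb Ee^{-\Omega}\le e^{-\mathbb E\Omega/2}+8/\mathbb E\Omega$ whenever $\mathbb E\Omega>0$. Hence $\mathbb E\Omega\le17$.

*Bounded overlap forces large information.* Fix $b$ with $\mu(b)>0$. The ratios $L_w(b)=\mu_w(b)/\mu(b)$ are independent and have mean one. Put
$$\omega(b)=\mathbb E\Big[\sum_wL_w(b)-\max_wL_w(b)\Big],$$
so that $\sum_b\mu(b)\omega(b)\le17$.

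For $\tau\ge K$, let $\zeta_w=\min\{L_w(b)/\tau,1\}$, $q_w=\mathbb E\zeta_w\le1/\tau$, and $\alpha(b)=\tau\sum_wq_w$. Let $\Sigma_2,\Sigma_3$ be the second and third elementary symmetric polynomials in the $q_w$. Since $\sum_wq_w\le1$, we have $\Sigma_3\le\Sigma_2/3$. Using $\max_w\zeta_w\le1-\prod_w(1-\zeta_w)$ and the Bonferroni inequality,
$$\frac{\omega(b)}\tau\ge\sum_wq_w-1+\prod_w(1-q_w)\ge\Sigma_2-\Sigma_3\ge\frac{\alpha(b)^2-\alpha(b)}{3\tau^2}.$$
So $\alpha(b)\le1+\sqrt{3\tau\omega(b)}$.

Let $\iota=\log L_W(B_W)$, with $W$ uniform and independent of the pairs. Its mean is $\frac1K\sum_wI(B_w;M_w)$. By a change of measure and Jensen's inequality,
$$\mathbb P(\iota\le\log\tau)=\frac1K\sum_{w,b}\mu(b)\,\mathbb E\big[L_w(b)\mathbf 1\{L_w(b)\le\tau\}\big]\le\frac1K\sum_b\mu(b)\alpha(b)\le\frac{1+\sqrt{51\tau}}K\le\frac{9\sqrt\tau}K .$$
The negative part of $\iota$ has mean below 1, since $x\log(1/x)<1$. Integrating the tail over $[0,2\log K]$ gives
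$$\mathbb E\iota\ge2\log K-\frac{9\log K}{\sqrt K}-\frac{18}{\ln2}-1\ge2\log K-37 .\qquad∎$$

## Appendix D: Cardinality Bounds

We use the support lemma [12]. For $T$, we preserve $Q$ and the three conditional entropies in (8), which requires $|\mathcal X|+2$ letters.

For fixed $Q$, the expressions (4)–(7) depend on $(U,V)$ only through $H(Y|U)$, $H(Z|U)$ and the four quantities
$$H(X|V,Y),\quad H(X|V,\tilde X),\quad H(Z|V,\tilde X),\quad H(Y|V)-H(Z|V).$$
Preserving $Q$ and these six averages reduces $U$ to $|\mathcal X|+5$ letters. For each remaining $u$, preserving $P_{X|U=u}$ and the last four quantities reduces $V$ to $|\mathcal X|+3$ letters. Replacing $V$ by $(U,V)$ retains the Markov chain, as in [1, Appendix C].

## Appendix E: Proofs for the Binary Examples

*Example 1.* Here $\tilde X=X$. For any input law, put $a=I(U;X)$ and $b=I(V;X)$. Erasure test channels attain every pair $0\le a\le b\le H(X)$. An erasure channel multiplies mutual information with its input by the non-erasure probability. Substitution shows that $\mathcal B(P_X)$ is (19).

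Take a tuple satisfying (19), and a $Q$ with $d=d(Q)\le R_I$. Then $H_Q(X)=1-d$ and $d\le a$, so the pair $(a-d,b-d)$ is attainable under $Q$. Use this pair with $R=R_I-d$. Then (4) holds, the right sides of (5) and (6) do not increase, and the right side of (7) does not decrease. By Theorems 1 and 2,
$$\mathcal B(P_X)\subseteq\mathcal R^{**}\subseteq\mathcal R^*\subseteq\mathcal B(P_X).$$

If $p\ge\frac12$, then $R_I\le(1-p)a\le pb$. This makes the new storage and leakage constraints redundant. The new key constraint is also redundant, because
$$1-2R_I-(1-\beta)(1-a)\ge\beta-pb-(\beta-p)a\ge(\beta-p)(b-a).$$
If $p<\frac12$, then $R_S\ge0$ forces $R_I\le\frac12$, and $a=b=1$ attains this value. In contrast, $\mathcal R_1$ allows $R_I=1-p$.

*Example 2.* Let $C_S=\max[I(V;Y|U)-I(V;Z|U)]$ be the maximal key rate. It is positive. Indeed, take $U$ constant and let $V$ be $X_1$ flipped with probability tending to $\frac12$. Then $I(V;Y)/I(V;X)\to0.64$, while $I(V;Z)/I(V;X)=0.6$.

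Among the pairs attaining $C_S$, choose one that maximizes
$$\theta=I(U;Y)+I(X;V|Y)=I(X;V)-I(V;Y|U).$$
The maximum exists by Appendix D. At key rate $C_S$, the scheme of [1] has records of rate at most $\theta$. By Lemma 3, it can satisfy (1) only for $R_I\le\theta/2$.

Adjoining $X_0$ to $U$ and $V$ preserves the key rate and does not decrease $\theta$. So we may assume that both contain $X_0$, and in particular that $I(U;Y)\ge1$.

An erasure channel with erasure probability at most $h(p)$, where $h$ is the binary entropy, carries at least as much information as a binary symmetric channel with crossover $p$, for every input law [16, Ch. 5]. Since $0.4<h(0.1)$, we have $I(X;Y|U)\le I(X;Z|U)$. As $C_S>0$, this forces $H(X|V)>0$. Hence $H(X|V,Z)=0.4\,H(X|V)>0$.

Set $R_I=\frac12[\theta+H(X|V,Z)]$. Then $\theta/2<R_I\le\frac12H(X)=1\le I(U;Y)$, and both entries of (7) equal $C_S$. For every $Q$,
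$$d(Q)+I_Q(X;Y)\ge d(Q)+H_Q(X_0)\ge1,\qquad d(Q)+\tfrac12H_Q(X)\ge1 .$$
So (8) holds with $T=X$ once $R_C\ge2$. By Theorem 1, $(R_I,R_C,L,C_S)\in\mathcal R^*$ for sufficiently large $R_C$ and $L$. ∎
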